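\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{On the Expansion and the Bit-Flipping Error Floor of Random Quasi-Cyclic LDPC Codes with a Fixed Single-Edge Protograph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine exactly how many errors the parallel bit-flipping decoder is guaranteed to correct on a random quasi-cyclic (QC) low-density parity-check (LDPC) code with a fixed fully-connected $J\times L$ protograph ($J,L\ge2$) and a large lifting degree $N$. With probability $1-\mathcal O(1/N)$, this number is $\binom{J}{\lfloor J/2\rfloor}-1$. The general guarantee based on girth is only quadratic in $J$ for these codes. For $J\ge5$, we also identify and count the uncorrectable patterns of minimum weight, which gives both the slope and the leading coefficient of the error floor on the binary symmetric channel. The results follow from an isoperimetric inequality that holds for every protograph without parallel edges: an inevitable set of $a$ variable nodes whose neighborhood falls short of perfect expansion by $\delta a/2$ check nodes satisfies $a\ge\binom{2\delta}{\delta}$. For every integer $\delta\ge1$, equality is attained over a suitable protograph by the two middle levels of a hypercube. For integers $\delta\ge3$, these are the only extremal sets.
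\end{abstract}

\section{Introduction}

The error floor of a low-density parity-check (LDPC) code under iterative decoding is governed by small dense subgraphs of its Tanner graph, such as trapping sets and absorbing sets~\cite{Rich,Dol}. Short cycles are studied mainly because these subgraphs are built from them. The quantities of final interest are the smallest number of errors that can defeat the decoder, and the number of error patterns that do so.

Dehghan and Banihashemi~\cite{DB1} compared the cycle distributions of unstructured and quasi-cyclic (QC) LDPC ensembles. In the unstructured ensembles, the expected number of cycles of a fixed length is bounded, and a fixed structure with more than one cycle disappears as the block length grows~\cite{DB2}. In a random cyclic lift of degree $N$, on the other hand, the {\em inevitable} cycles~\cite{Fos,Kim} have multiplicity $\Theta(N)$. Such cycles can combine into dense structures that survive for every $N$. This raises two questions. How dense can an inevitable structure of a given size be? What does this imply for the decoder?

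For the minimum distance of lifts of the fully-connected $J\times L$ protograph, $2\le J<L$, the answer is known. It is at most $(J+1)!$~\cite{MD,SV}, and Kasai~\cite{Kasai} recently showed that random cyclic lifts attain this value with probability $1-\mathcal O(1/N)$. Much less is known for iterative decoding. Chilappagari {\em et al.}~\cite{Chil} combined the expansion argument of~\cite{SS} with the Moore bound. At girth $12$, the largest possible for these codes~\cite{Fos}, their result says that bit flipping corrects any pattern of fewer than $J^2/4-J/2+1$ errors, for $J\ge4$. Smallest absorbing sets have been found for particular circulant-based families of small column weight, see, e.g.,~\cite{Dol,WDW}.

In this work, we consider protographs without parallel edges. We prove that an inevitable set of $a$ variable nodes, whose neighborhood falls short of perfect expansion by $\delta a/2$ check nodes, satisfies
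\begin{equation}\label{main}
a\ \ge\ \beta(\delta):=\binom{2\delta}{\delta}=\frac{\Gamma(2\delta+1)}{\Gamma(\delta+1)^2}\:.
\end{equation}
We deduce that, for any fixed such protograph of column weight $J\ge2$, and with probability $1-\mathcal O(1/N)$, parallel bit flipping on a random cyclic lift corrects every pattern of fewer than
\begin{equation}\label{tJ}
t_J=\binom{J}{\lfloor J/2\rfloor}
\end{equation}
errors. For fully-connected protographs with $L\ge2$ this is exact. If also $J\ge5$, the number of uncorrectable patterns of weight $t_J$ is $L(L-1)N$ for odd $J$, and $JL(L-1)N/2$ for even $J$.

When the protograph has two variable nodes, (\ref{main}) contains an edge-isoperimetric inequality for two consecutive levels of a hypercube. For that problem, Axenovich and Sagdeev~\cite{AS} recently proved that $a$ vertices span at most $\frac a4\log_2a+a\log_2(\log_2a+2)$ edges. They split along a coordinate and use a quadratic lower bound on the binary entropy, and both devices are also used here. The partial shadow theorem of Chao and Yu~\cite{CY} treats the case in which all the vertices of one level have a prescribed degree. Inequality (\ref{main}) needs no regularity, has no error term, and allows any number of variable nodes in the protograph.

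Our proof has two parts. A covariance identity shows that a smallest counterexample lies over only two variable nodes of the protograph. That case is then settled by a random-weight argument in the spirit of Bollob\'as' set-pair inequality~\cite{Bol}. The weights are balanced by additive offsets, an idea taken from the work on the joints problem~\cite{YZ,CY} and from semi-discrete optimal transport~\cite{AHA}.

The remaining sections are as follows. Section~\ref{sec2} contains the definitions. We prove (\ref{main}) in Section~\ref{sec3}, and apply it to random QC-LDPC codes in Section~\ref{sec4}. Numerical values are given in Section~\ref{sec5}, and Section~\ref{sec6} concludes the paper.

\section{Definitions and Notations}\label{sec2}

Throughout, $G$ is a finite bipartite base graph (protograph) with edge set $\mathcal E$ and {\em no parallel edges}. We call its check nodes {\em rows} and its variable nodes {\em columns}. It has {\em column weight} $J$ if every column has degree $J$. Given an exponent matrix $P=[p_{iz}]\in\mathbb Z_N^{\mathcal E}$, the {\em cyclic $N$-lift} $\tilde G$ joins the variable node $(z,s)$ to the check node $(i,s+p_{iz})$, for each edge $iz$ and each $s\in\mathbb Z_N$. The lift is {\em random} if the $p_{iz}$ are independent and uniform.

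Let $S$ be a finite set of variable nodes in a Tanner graph. Its {\em induced subgraph} consists of $S$, the adjacent check nodes, and the edges between them. We call $S$ {\em connected} if this subgraph is connected. It is an $(a,b)$ {\em trapping set} if $|S|=a$ and the subgraph has $b$ checks of odd degree. It is an {\em absorbing set} if each node of $S$ has more neighbors of even degree than of odd degree in the subgraph.

A check is {\em shared} if it has $m\ge2$ neighbors in $S$. The {\em inner degree} $d_x$ of $x\in S$ is the number of shared checks adjacent to $x$. The {\em excess} of $S$ and, for $S\ne\emptyset$, its {\em density} are
$$
\ex(S)=\sum_{\text{shared checks}}(m-1)\:,\qquad \delta(S)=\frac{2\,\ex(S)}{|S|}\:.
$$
For column weight $J$, the set $S$ has exactly $(J-\delta(S)/2)|S|$ neighboring checks.

In one round of {\em parallel bit flipping}, every bit with more unsatisfied than satisfied checks is flipped. An error pattern is {\em corrected} if no error remains after finitely many rounds.

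The {\em universal abelian lift} $\hat G$ is defined like $\tilde G$, with $\mathbb Z_N$ replaced by $\mathbb Z^{\mathcal E}$ and $p_{iz}$ by the unit vector $\be_{iz}$. We call the variable node $(z,\alpha)$ a {\em $z$-node} with {\em position} $\alpha$, and set $\alpha_{iz}=0$ if $iz\notin\mathcal E$. An {\em inevitable set} is a finite nonempty set of variable nodes of $\hat G$. Distinct nodes $(z,\alpha)$ and $(u,\alpha')$ have a common check in row $i$ if and only if $iz,iu\in\mathcal E$ and
\begin{equation}\label{adj}
z\ne u\:,\qquad \alpha'-\alpha=\be_{iz}-\be_{iu}\:.
\end{equation}
Let $1_z$ be the indicator of being a $z$-node. By (\ref{adj}), for each column $z$ and each row $i$, respectively,
\begin{equation}\label{cons}
1_z+\sum_i\alpha_{iz}\quad\text{and}\quad\sum_z\alpha_{iz}\quad\text{are constant on a connected inevitable set.}
\end{equation}

Let $z\neq u$ be columns, and let $I$ be a set of $2k-1$ rows adjacent to both. Fix a position $\alpha$, and for $A\subseteq I$ put $\alpha^A=\alpha+\sum_{i\in A}(\be_{iz}-\be_{iu})$. We call
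$$
M=\{(z,\alpha^A):|A|=k-1\}\cup\{(u,\alpha^A):|A|=k\}
$$
a {\em middle set of order $k$}, and its two parts its {\em sides}. It has $\binom{2k}{k}$ nodes, each of inner degree $k$, and its density is $k$. The middle sets of order two are inevitable $12$-cycles.

We call $\tilde G$ {\em $R$-generic} if $\langle P,f\rangle\ne0 \bmod N$ for every nonzero $f\in\mathbb Z^{\mathcal E}$ with $\|f\|_1\le2R$. The following lemma is of a standard type (cf.~\cite{DB1,Kasai}). It is proved in Appendix~I.

\begin{lem}\label{Lgen}
For fixed $G$ and $R$, a random cyclic $N$-lift is $R$-generic with probability $1-\mathcal O(1/N)$. In an $R$-generic lift, the $N$ maps $(v,\alpha)\mapsto(v,s+\langle P,\alpha\rangle)$, $s\in\mathbb Z_N$, send a connected inevitable set of size at most $R$ to $N$ distinct sets, and they preserve its induced subgraph. Every connected set of at most $R$ variable nodes of $\tilde G$ is such an image of a connected inevitable set, which is unique up to translation.
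\end{lem}

\section{Expansion of Inevitable Sets}\label{sec3}

\subsection{Main Result}

\begin{theo}\label{T1}
Let $G$ be a base graph with no parallel edges. Every inevitable set $S$ satisfies $|S|\ge\beta(\delta(S))$. For an integer $k\ge3$, the inevitable sets of density $k$ and size $\binom{2k}{k}$ are precisely the middle sets of order $k$.
\end{theo}

The proof occupies the rest of this section. We write $a=|S|$, $\delta=\delta(S)$ and $\ell=\ln\beta$. The duplication formula gives $\beta(\delta)=4^\delta\Gamma(\delta+\frac12)/(\sqrt\pi\,\Gamma(\delta+1))$. The integral formula for the digamma function $\psi$ then gives
$$
\ell'(\delta)=\ln4-\int_0^\infty\frac{e^{-\delta t}}{1+e^{t/2}}\,dt\:.
$$
Thus $\ell$ is strictly increasing and convex on $[0,\infty)$, and $\ell'(1)=1$. Since $\frac12-\frac y4\le\frac1{1+e^y}\le\frac12-\frac y4+\frac{y^3}{48}$ for $y\ge0$, we have
\begin{equation}\label{slope}
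\ln4-\frac1{2\delta}+\frac{0.12}{\delta^2}\ \le\ \ell'(\delta)\ <\ \Big(1-\frac{0.33}{\delta}\Big)\ln4\qquad\text{for }\delta\ge3\:.
\end{equation}
We use $H$ for entropy and $h$ for binary entropy, both in nats, and recall that
\begin{equation}\label{quad}
h(p)\ge(4\ln2)\,p(1-p)\:.
\end{equation}

\subsection{Cuts and Critical Sets}

The {\em loss} of a partition $S=S_1\cup\dots\cup S_q$ is $(\ex(S)-\sum_j\ex(S_j))/a$.

Let $S$ be a connected inevitable set with the uniform distribution, and let $\varepsilon_z$ be its fraction of $z$-nodes. A {\em cut} of row $i$ and column $z$, with integer threshold $l$, is a partition of $S$ into a nonempty {\em lower side} $\{\alpha_{iz}<l\}$ and a nonempty {\em upper side} $\{\alpha_{iz}\ge l\}$. A check {\em crosses} the cut if it has neighbors on both sides. By (\ref{adj}), such a check lies in row $i$, it has a $z$-node on the lower side, and its other neighbors in $S$ are on the upper side. A shared check with $m$ neighbors crosses exactly $m$ cuts, one for the column of each neighbor. To a cut of column $z$ we attach the following numbers:
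\begin{itemize}
\item $\varepsilon=\varepsilon_z$, and $p$, the probability of the upper side;
\item $c$, the number of crossing checks divided by $a$, which is the loss of the cut;
\item $c'\ge c$, the number of upper-side neighbors of the crossing checks divided by $a$;
\item $c_-$ and $c_+$, the sums of $c$ over the cuts of the same row and column with smaller and with larger thresholds, respectively;
\item $\gamma=-\mathrm{Cov}(1_z,1_{\rm upper})$.
\end{itemize}
A node has at most one check in each row, so $c\le\min\{p,1-p,\varepsilon\}$. If all inner degrees are at least two, a $z$-node on a crossing check also shares a check of another row with some node. That node is on the lower side and is not a $z$-node. In this case,
\begin{equation}\label{plus}
1-p\ge c+1/a\:.
\end{equation}

\begin{lem}\label{Lcov}
Let $S$ be a connected inevitable set. The sum of $\gamma$ over all the cuts of column $z$ is $\varepsilon_z(1-\varepsilon_z)$. For every cut and every $s\in[0,1]$,
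\begin{equation}\label{gam}
\gamma\ge c+s(c'-c)+(1-s)c_-+sc_+-\varepsilon(1-p)-s(p-\varepsilon)\:.
\end{equation}
\end{lem}

\begin{proof}
Up to an additive constant, the sum of $1_{\rm upper}$ over the cuts of column $z$ equals $\sum_i\alpha_{iz}$, and hence $-1_z$ by (\ref{cons}). This gives the first claim. Next,
\begin{align*}
\gamma&=\Pr(z\text{-node, lower})-\varepsilon(1-p)\ \ge\ c+c_--\varepsilon(1-p)\:,\\
\gamma&=\Pr(\text{not a $z$-node, upper})-(1-\varepsilon)p\ \ge\ c'+c_+-(1-\varepsilon)p\:.
\end{align*}
Adding these with weights $1-s$ and $s$ gives (\ref{gam}).
\end{proof}

Small sets are covered by the next lemma, which is proved in Appendix~I.

\begin{lem}\label{Lsmall}
Every inevitable set with at most $19$ nodes satisfies (\ref{main}).
\end{lem}

We call an inevitable set $S$ {\em critical} if $20\le a\le\beta(\delta)$ and all its nonempty proper subsets satisfy (\ref{main}). A critical set has $\delta\ge3$. For such a set, we put
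$$
\eta=\frac{0.33}{\delta}\:,\qquad\Lambda=(1-\eta)\,4\ln2\:,\qquad p_0=0.15+\frac1{6\delta}\:,\qquad r_0=\begin{cases}3/4,&\delta\le5,\\ 7/10,&\delta>5.\end{cases}
$$

\begin{lem}\label{Lcrit}
Let $S$ be critical.

(a) A partition of $S$ into $q\ge2$ nonempty parts of relative sizes $p_1,\dots,p_q$ has loss greater than $H(p_1,\dots,p_q)/\Lambda$. In particular, $S$ is connected.

(b) Every node satisfies $2d_x-\delta\ge r_0$. In particular, $d_x\ge2$.

(c) For every cut, the numbers $c$, $p$, $1-p$ and $\varepsilon$ all exceed $p_0$.
\end{lem}

\begin{proof}
A part of relative size $p_j$ and density $\delta_j$ has $\ell(\delta_j)\le\ln(p_ja)\le\ell(\delta)+\ln p_j$. By convexity and (\ref{slope}),
\begin{equation}\label{drop}
\delta-\delta_j>(2/\Lambda)\ln(1/p_j)\:.
\end{equation}
The loss is $\sum_jp_j(\delta-\delta_j)/2$, so (a) follows.

For the part $S\setminus\{x\}$, the left side of (\ref{drop}) is $(2d_x-\delta)/(a-1)$. Since $(a-1)\ln\frac a{a-1}\ge19\ln\frac{20}{19}$, we get $2d_x-\delta>0.702/(1-\eta)\ge r_0$.

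The function $h(y)/y$ is decreasing and convex on $(0,\frac12]$. Its tangent at $y=\frac15$ gives $h(p_0)/p_0\ge2.78-0.93/\delta\ge\Lambda$. For a cut, let $y=\min\{p,1-p\}$. Then $y\ge c>h(y)/\Lambda$, so $y>p_0$. Hence $c>h(p_0)/\Lambda\ge p_0$, which proves (c).
\end{proof}

\subsection{Sets That Meet Three or More Columns}

\begin{lem}\label{L3}
A critical set has nodes in exactly two columns.
\end{lem}

\begin{proof}
A set with a shared check meets at least two columns. Suppose that a critical set $S$ meets $K\ge3$ columns. Define
$$
V=\sum_z\varepsilon_z(1-\varepsilon_z)\le1-\frac1K\:,\qquad\theta=\frac V\delta\:,\qquad\tau=1-\frac{1-\theta}{1-\eta}=\frac{V-0.33}{\delta-0.33}\:.
$$
Let $a\xi_i$ be the contribution of the checks of row $i$ to $\ex(S)$, so that $\sum_i\xi_i=\delta/2$. A row has a cut exactly when $\xi_i>0$. We show that every such row satisfies
\begin{equation}\label{goal}
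\sum_{\text{cuts of row }i}\gamma\ >\ 2\theta\xi_i\:.
\end{equation}
Summing over the rows and using Lemma~\ref{Lcov} then gives $V>V$, a contradiction.

\underline{Ranges of the parameters}. Each of the $K$ columns has a cut, so $\varepsilon_z>p_0>0.15$. Hence $\tau>0$ and $K\le6$. Moreover, $\delta>10/3$ if $K=5$, and $\delta>10$ if $K=6$. The three quantities tabulated below increase with $V$. For $V=1-1/K$, they decrease with $\delta$. Evaluating them at the smallest permitted $\delta$ gives the following upper bounds:
$$
\begin{array}{c|c|c|c|c}
K&\delta\ge&\tau&\tau/p_0^2&\tau V+\theta/3-p_0\\\hline
3&3&0.127&3&-0.04\\
4&3&0.158&3.73&-0.004\\
5&10/3&0.157&3.92&0.006\\
6&10&0.053&1.88&-0.09
\end{array}
$$
For $K=5$, the last quantity is negative when $\delta\ge4$. When $\delta<4$, we have $a<70$ and $(1-\tau)/a>0.012$. Thus, in all cases,
\begin{equation}\label{sok}
p_0+(1-\tau)/a-\tau V\ge\theta/3\:.
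\end{equation}

Fix a row $i$ that has a cut. By (\ref{cons}), every node of $S$ lies on the upper side of the same number $\mu\ge1$ of cuts of this row. Hence the values $p$ of these cuts add up to $\mu$.

\underline{The case $\mu\ge2$}. For each cut of the row, choose
$$
s=(1-\tau)(1-p)+\tau\varepsilon-\tau V\:.
$$
By (\ref{plus}), (\ref{sok}) and Lemma~\ref{Lcrit}, we have $\theta/3\le s\le1$. Lemma~\ref{Lcrit}(a) and (\ref{quad}) give $(1-\theta)c>(1-\tau)p(1-p)$. Substituting in (\ref{gam}), we obtain
\begin{equation}\label{percut}
\gamma-\theta\Big(c+\frac{c'-c}3\Big)\ >\ \tau Vp-\tau\big(V\varepsilon+\varepsilon(1-\varepsilon)\big)+(1-s)c_-+sc_+\:.
\end{equation}
We sum this over the cuts of the row. A shared check with $m$ neighbors contributes $m+m(m-2)/3\ge2(m-1)$ to $a\sum(c+(c'-c)/3)$. So (\ref{goal}) follows if the right sides of (\ref{percut}) have a nonnegative sum.

The terms $\tau Vp$ add up to $\tau V\mu\ge2\tau V$. This pays for the negative term of one cut in each column, since those terms total at most $2\tau V$ in absolute value. For the other cuts, note that $K\le6$ gives $V\le1-\varepsilon^2-(1-\varepsilon)^2/5$. Each of them therefore costs at most
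$$
\tau\,\varepsilon(1-\varepsilon)(9+6\varepsilon)/5\le0.61\,\tau\:.
$$
Now take two consecutive cuts of one column, with parameters $(p,s,c)$ and $(\hat p,\hat s,\hat c)$, where $p>\hat p$. Through the last two terms of (\ref{percut}), this pair contributes at least
$$
s\hat c+(1-\hat s)c\ \ge\ p_0\big(1-(1-\tau)(p-\hat p)\big)\ \ge\ 2p_0^2+\tau p_0(1-2p_0)\ \ge\ \Big(\frac2{3.92}+0.105\Big)\tau\ >\ 0.61\,\tau\:.
$$
There are as many such pairs as there are cuts left to pay for. This proves (\ref{goal}) for $\mu\ge2$.

\underline{The case $\mu=1$}. The upper sides of the cuts of the row now partition $S$. Let their relative sizes be $p_1\ge\dots\ge p_q>p_0$, where $q\ge2$, and put $Q=1-\sum_jp_j^2$. These cuts belong to distinct columns, since upper sides in one column are nested. A node on a shared check of row $i$ with $m$ neighbors is on the upper side of $m-1$ cuts, so $m=2$. Thus the values $c$ add up to $2\xi_i$, and the loss of the partition is $\xi_i$.

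For the $j$th cut, (\ref{gam}) with $s=p_1-p_j$ gives $\gamma\ge c-p_j(1-p_j)+(1-p_1)(p_j-\varepsilon)$. Each of the other $K-q$ columns has probability greater than $p_0$. Hence
$$
\sum\gamma\ \ge\ 2\xi_i-Q+(1-p_1)(K-q)p_0\:.
$$
Let $H=H(p_1,\dots,p_q)$. By Lemma~\ref{Lcrit}(a), $2(1-\theta)\xi_i>(1-\tau)H/\ln4$. It therefore suffices to prove
\begin{equation}\label{token}
(1-\tau)H/\ln4\ \ge\ Q-(1-p_1)(K-q)p_0\:.
\end{equation}

If $q=2$, then $H/\ln4\ge Q=2p_1p_2$ by (\ref{quad}), and we need $2\tau p_1\le(K-2)p_0$. For $K=3$, we have $2\tau p_1\le6p_0^2(1-p_0)\le p_0$, because $p_0<0.206$. For $K\ge4$, we use $\tau\le3.92p_0^2\le p_0$.

If $q=3$, the chain rule and (\ref{quad}) give
$$
H/\ln4\ge2p_1(1-p_1)+\frac{2p_2p_3}{1-p_1}=Q+X\:,\qquad X=\frac{2p_1p_2p_3}{1-p_1}\:.
$$
The ratio $y=p_2/p_3$ lies in $[1,3]$, so
$$
\frac QX=\frac{(p_2+p_3)^2}{p_2p_3}+\frac{p_2+p_3}{p_1}\le3+y+\frac2y\le\frac{20}3\:.
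$$
Thus $H/\ln4\ge1.15\,Q$. For $K=3$, we have $1.15(1-\tau)\ge1$. For $K\ge4$, the left side of (\ref{token}) is at least $0.968\,Q\ge Q-0.022$, while $(1-p_1)p_0\ge2p_0^2>0.045$.

If $q\ge4$, we use $H\ge-\ln(1-Q)$ when $Q\ge0.67$. Otherwise we use $H\ge H(0.55,0.15,0.15,0.15)>1.18$. Either way $H\ge1.65\,Q$, and $1.65(1-\tau)\ge\ln4$. This completes the proof of (\ref{token}) and of the lemma.
\end{proof}

\subsection{Sets That Meet Two Columns}

Let $B$ denote the beta function. The following lemma is proved in Appendix~I.

\begin{lem}\label{Lbeta}
Let $\delta\ge3$ and $F(r)=(r+\delta)\ln\big(B(\delta,\delta)/B(r,\delta)\big)$. Then $F(r)>F'(\delta)(r-\delta)$ for all $r\ge r_0$ with $r\ne\delta$.
\end{lem}

\begin{lem}\label{L2}
A critical set has $a=\beta(\delta)$, and all its inner degrees equal $\delta$.
\end{lem}

\begin{proof}
By Lemma~\ref{L3}, the set $S$ meets only two columns $z$ and $u$. Its shared checks are then the edges of a bipartite graph on $S$, with $n=\delta a/2$ edges. For $x\in S$, let $\mathbf v(x)=(\alpha_{iz})_i$. By (\ref{adj}) and (\ref{cons}), this vector determines $x$. If the edge $f$ of row $i$ joins the $z$-node $x$ to the $u$-node $y$, put
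$$
\mathbf m_f=2\mathbf v(x)+\be_i=2\mathbf v(y)-\be_i\:.
$$
Distinct edges have distinct vectors $\mathbf m_f$.

Give the rows independent random weights $\omega_i$ with the logistic distribution function $\Phi(t)=1/(1+e^{-t})$, whose density is $\Phi(t)\Phi(-t)$. For real offsets $\lambda_f$, say that an edge {\em wins} if it maximizes $\lambda_f+\langle\omega,\mathbf m_f\rangle$. Ties have probability zero. The function $\Psi(\lambda)=E[\max_f(\lambda_f+\langle\omega,\mathbf m_f\rangle)]$ is therefore differentiable, with $\partial\Psi/\partial\lambda_f=\Pr(f\text{ wins})$. Since $\Psi(\lambda)\ge\max_f\lambda_f$, it attains a minimum on the hyperplane $\sum_f\lambda_f=0$. At that point all the partial derivatives are equal. We fix these offsets, so that every edge wins with probability $1/n$.

Let $f=xy$ be as above, and condition on $\omega_i=t$. If $f$ wins, then another edge $g$, of row $j$, satisfies
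$$
\omega_j\le t+\lambda_f-\lambda_g\ \text{ if }x\in g\:,\qquad-\omega_j\le-t+\lambda_f-\lambda_g\ \text{ if }y\in g\:.
$$
The edges at a node have distinct rows. So each $\omega_j$, $j\ne i$, receives at most one upper bound and at most one lower bound. The probability that both hold is at most the product of their probabilities. Hence
$$
\frac1n\le\int_{-\infty}^\infty\ \prod_{g\ni x}\Phi(t+\lambda_f-\lambda_g)\prod_{g\ni y}\Phi(-t+\lambda_f-\lambda_g)\,dt\:,
$$
where the two factors with $g=f$ form the density of $\omega_i$. Multiply the two products by $e^{-\delta t/2}$ and $e^{\delta t/2}$, respectively. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
n^{-2}\le I(x,f)\,I(y,f)\:,\qquad I(x,f)=\int_{-\infty}^\infty e^{-\delta t}\prod_{g\ni x}\Phi(t+\lambda_f-\lambda_g)^2\,dt\:.
\end{equation}
For $2d>\delta$, we have $\int e^{-\delta t}\Phi(t+b)^{2d}dt=e^{\delta b}B(2d-\delta,\delta)$. H\"older's inequality with $d_x$ equal exponents thus yields
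$$
I(x,f)\le e^{\delta(\lambda_f-\bar\lambda_x)}B(2d_x-\delta,\delta)\:,
$$
where $\bar\lambda_x$ is the average offset of the edges at $x$. When we multiply (\ref{CS}) over all the edges, the offsets cancel at every node. We are left with
$$
n^{-2n}\le\prod_{x\in S}B(2d_x-\delta,\delta)^{d_x}\:,\qquad\text{i.e.,}\qquad4n\ln\big(nB(\delta,\delta)\big)\ge\sum_{x\in S}F(2d_x-\delta)\:.
$$
The numbers $2d_x-\delta$ have average $\delta$, and they are at least $r_0$ by Lemma~\ref{Lcrit}(b). By Lemma~\ref{Lbeta}, the last sum is nonnegative, and it is positive unless every $d_x$ equals $\delta$. Hence $a=2n/\delta\ge2/(\delta B(\delta,\delta))=\beta(\delta)$, with strict inequality unless every $d_x$ equals $\delta$. Since $S$ is critical, equality holds.
\end{proof}

{\bf Proof of Theorem~\ref{T1}.} By Lemma~\ref{Lsmall}, a smallest counterexample to (\ref{main}) would be critical. This contradicts Lemma~\ref{L2}.

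Now let $S$ have integer density $k\ge3$ and size $\binom{2k}k$. It is critical, so it is connected, it meets only two columns $z$ and $u$, and all its inner degrees are $k$.

Consider any inevitable set in these two columns whose $z$-nodes have inner degree at least $r$ and whose $u$-nodes have inner degree at least $s$. We claim that it has at least $\binom{r+s}r$ nodes. This is trivial if $rs=0$. Otherwise, a component has a cut of column $z$. The two sides of that cut satisfy the hypothesis with $(r-1,s)$ and $(r,s-1)$, and the claim follows by induction.

By the claim, each side of a cut of $S$ in column $z$ has at least $\binom{2k-1}k=a/2$ nodes. Thus every such cut has $p=1/2$, and so these cuts lie in distinct rows. Let $I$ be the set of those rows. Each of the cuts has $c>1/4$ by Lemma~\ref{Lcrit}(a), and their values $c$ add up to $k/2$. Hence $|I|\le2k-1$. By (\ref{cons}), there are $\alpha$ and $j$ such that every node of $S$ is either $(z,\alpha^A)$ with $|A|=j-1$ or $(u,\alpha^A)$ with $|A|=j$, where $A\subseteq I$. There are only $\binom{|I|+1}j$ such nodes. This forces $|I|=2k-1$ and $j=k$, so $S$ is a middle set. $\blacksquare$

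\begin{rem}
Two consecutive levels of a hypercube embed in $\hat G$, for a fully-connected $G$ with two columns, through $A\mapsto\alpha^A$. By Theorem~\ref{T1}, any $a$ vertices in two consecutive levels span at most $a\beta^{-1}(a)/2=\frac a4\log_2a+\frac a8\log_2\log_2a+\mathcal O(a)$ edges. This sharpens the upper bound of~\cite{AS}, and it is exact whenever $a=\binom{2k}k$.
\end{rem}

\begin{rem}
Parallel edges must be excluded. If a column is joined to a row by $J$ edges, the $J$ nodes whose positions are the corresponding unit vectors form a set of density $J-1$.
\end{rem}

\section{Random Cyclic Lifts of a Base Graph}\label{sec4}

\subsection{Trapping Sets}

\begin{cor}\label{C1}
Let $G$ have column weight $J$ and no parallel edges, and let $\tilde G$ be $R$-generic. Then every nonempty set of $a\le R$ variable nodes of $\tilde G$ satisfies (\ref{main}). If it is an $(a,b)$ trapping set, then $a\ge\beta(J-b/a)$. If it is an absorbing set, then $a\ge\beta(\lfloor J/2\rfloor+1)$.
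\end{cor}

\begin{proof}
Lift the components of the set $S$ to $\hat G$ by Lemma~\ref{Lgen}, translate them far apart, and apply Theorem~\ref{T1}. Since $2(m-1)\ge m$ for $m\ge2$, we have $a\,\delta(S)\ge\sum_xd_x$. This sum is at least $Ja-b$. For an absorbing set, it is at least $(\lfloor J/2\rfloor+1)a$.
\end{proof}

For a fully-connected base graph with $L\ge2$ columns, middle sets attain the trapping set bound for every integer value $k=J-b/a$ with $1\le k\le(J+1)/2$.

\subsection{Error Correction Capability and Error Floor}

\begin{theo}\label{T2}
Let $G$ be a fixed base graph with column weight $J\ge2$ and no parallel edges. Let $k=\lceil J/2\rceil$, and let $\nu$ be the number of complete bipartite subgraphs of $G$ with two columns and $2k-1$ rows. Put $A_G=2\nu$ for odd $J$, and $A_G=\nu$ for even $J$. For every $(2t_J+1)$-generic cyclic $N$-lift of $G$, and hence for a random cyclic $N$-lift with probability $1-\mathcal O(1/N)$, the following hold for parallel bit flipping.

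(a) Every pattern of $t<t_J$ errors is corrected within $t$ rounds.

(b) At least $A_GN$ patterns of $t_J$ errors are not corrected.

(c) If $J\ge5$, exactly $A_GN$ patterns of $t_J$ errors are not corrected. They are the images of the middle sets of order $k$ for even $J$, and the images of their sides for odd $J$.
\end{theo}

\begin{proof}
\underline{One round of decoding}. We refine the counting argument of~\cite{SS}. Let $E$ be the set of erroneous bits, with $1\le t=|E|\le t_J$. Suppose that at least $t$ bits are in error after one round, and let $E^*$ be a set of $t$ of them. Put $W=E\cup E^*$ and $Z=E\cap E^*$, and write $|W|=(1+\zeta)t$ and $|Z|=(1-\zeta)t$.

We count the pairs formed by a node $y\in E^*$ and a check of $y$ that has a neighbor in $E\setminus\{y\}$. A node of $Z$ was not flipped, so it has at least $\lceil J/2\rceil$ satisfied checks, and each gives a pair. A node of $E^*\setminus E$ has at least $\lfloor J/2\rfloor+1$ unsatisfied checks, and each gives a pair. On the other hand, a check with $m\ge1$ neighbors in $W$ belongs to at most $m$ pairs. It belongs to $m$ pairs only if at least two of its neighbors are in $Z$. Therefore,
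\begin{equation}\label{round}
\lceil J/2\rceil(1-\zeta)t+(\lfloor J/2\rfloor+1)\zeta t\ \le\ \ex(W)+\ex(Z)\:.
\end{equation}

Let $J=2k-1$. The left side of (\ref{round}) is $kt$, and $|W|\le2t_J=\binom{2k}k$. By Corollary~\ref{C1}, we have $\ex(W)\le k|W|/2$ and $\ex(Z)\le k|Z|/2$. So equality holds, and $\delta(W)=k$. This forces $|W|=\binom{2k}k$, $t=t_J$ and $Z=\emptyset$.

Let $J=2k$. The left side of (\ref{round}) is $(k+\zeta)t$, and $t\le\binom{2k}k$. Corollary~\ref{C1} gives $\ex(Z)\le k|Z|/2$. Since $\ell'\ge1$ on $[1,\infty)$, it also gives $\delta(W)\le k+\ln(1+\zeta)$. The right side of (\ref{round}) is thus at most $(k+\ln(1+\zeta))t$. This forces $\zeta=0$. Then $W=Z=E$ has density $k$, and $t=t_J$.

In both cases, the number of errors strictly decreases in each round while it is positive and below $t_J$. This proves (a).

\underline{Uncorrectable patterns}. Let $M$ be a middle set of order $k$. We first show that a variable node $y\notin M$ is adjacent to at most one check of the induced subgraph of $M$. Suppose that $y$ had two such checks. They lie in different rows. By (\ref{adj}), each row of the position of $y$ would then agree with that of some node of $M$. So the position of $y$ would be some $\alpha^A$, and (\ref{cons}) would give $y\in M$. By Lemma~\ref{Lgen}, the same property holds for every image of $M$ in $\tilde G$.

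If $J=2k$ and an image of $M$ is in error, each of its nodes has exactly $k$ unsatisfied checks, and every other node has at most one. No bit is ever flipped. If $J=2k-1$ and one side of the image is in error, all the checks of that side are unsatisfied. Each node of the other side has $k$ unsatisfied checks, and every remaining node has at most one. The errors therefore alternate between the two sides forever.

There are $\nu$ middle sets of order $k$ up to translation, and each has $N$ images. For odd $J$, one side of an image determines the other. We have thus found $A_GN$ distinct uncorrectable patterns of weight $t_J$, which proves (b).

Finally, let $J\ge5$, so that $k\ge3$, and let $E$ be uncorrectable of weight $t_J$. By (a), at least $t_J$ errors are present after one round. As shown above, $W$ then has density $k$ and size $\binom{2k}k$. Lifting its components as in Corollary~\ref{C1} and applying Theorem~\ref{T1}, we see that $W$ is the image of a middle set. For even $J$, we have $E=W$. For odd $J$, all $k$ shared checks of each node of $E^*$ lead to $E$. Hence $E^*$ is an independent set containing half of the nodes of a connected regular bipartite graph. It must be one side, and $E$ is the other. This proves (c).
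\end{proof}

For the fully-connected $J\times L$ base graph, $\nu=\binom L2\binom J{2k-1}$. This gives the following result.

\begin{cor}\label{C2}
Fix $J,L\ge2$. With probability $1-\mathcal O(1/N)$, the guaranteed error correction capability of parallel bit flipping on a random cyclic $N$-lift of the fully-connected $J\times L$ base graph is exactly $\binom J{\lfloor J/2\rfloor}-1$. If $J\ge5$, then on the same event the frame error rate of the code, over a binary symmetric channel with crossover probability $\phi\to0$, is
$$
A_GN\,\phi^{\binom J{\lfloor J/2\rfloor}}\big(1+o(1)\big)\:,\qquad A_G=\begin{cases}L(L-1),&J\text{ odd},\\ JL(L-1)/2,&J\text{ even}.\end{cases}
$$
\end{cor}

\section{Numerical Results}\label{sec5}

Table~\ref{Tab} compares Corollary~\ref{C2} with the general guarantee of~\cite[Cor.~1]{Chil} at girth $12$. The entries are values of the two formulas, not simulation results.

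\begin{table}[ht]
\caption{Errors guaranteed to be corrected by parallel bit flipping on generic cyclic lifts of fully-connected base graphs}
\label{Tab}
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|c|}
\hline
Column weight $J$&4&5&6&7&8&9&10\\\hline\hline
Lower bound from girth~\cite{Chil}&2&4&6&9&12&16&20\\\hline
Exact value, Corollary~\ref{C2}&5&9&19&34&69&125&251\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{exa}
Consider a random cyclic $N$-lift of the fully-connected $5\times10$ base graph. The following hold with probability $1-\mathcal O(1/N)$. The minimum distance is $720$~\cite{Kasai}. By Theorem~\ref{T1} and Corollary~\ref{C1}, the smallest absorbing sets are $45N$ sets in the class $(20,40)$. Parallel bit flipping corrects every pattern of at most $9$ errors, and fails on exactly $90N$ patterns of $10$ errors.
\end{exa}

\section{Conclusion}\label{sec6}

We proved an expansion inequality for the inevitable sets of protographs without parallel edges, and found its extremal sets at every integer density of at least three. For random cyclic lifts of large degree of a fixed fully-connected protograph, the inequality determines the error correction capability of parallel bit flipping at every column weight $J\ge2$. For $J\ge5$, it also determines the leading term of the error floor. The capability is of order $2^J/\sqrt J$, which for large $J$ is far above the guarantee from girth and far below half of $(J+1)!$.

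Our sufficient condition on $N$ is very demanding, and we have not determined the smallest lifting degree at which these values are reached. The exact capability also remains open for protographs with $\nu=0$, where Theorem~\ref{T2} gives only a lower bound.

\section{Appendix I}

{\bf Proof of Lemma~\ref{Lgen}.} If $0<\|f\|_1\le2R$, then $f$ has a nonzero entry of absolute value at most $2R$. Conditioning on all the other exponents gives $\Pr(\langle P,f\rangle=0)\le2R/N$. The number of such $f$ does not depend on $N$, which proves the first claim.

The stated maps send the edges at each node of $\hat G$ bijectively to the edges at its image. Paths and cycles in the induced subgraph of at most $R$ variable nodes have at most $2R$ edges. The positions in such a connected subgraph of $\hat G$ thus differ by vectors of norm at most $2R$, and genericity makes each map injective on it.

Conversely, consider a connected induced subgraph of $\tilde G$ with at most $R$ variable nodes. The signed edge-count vector $f$ of each of its cycles has $\langle P,f\rangle=0$, so $f=0$. Summing signed unit vectors along paths from a root therefore defines positions in $\mathbb Z^{\mathcal E}$ consistently, and uniquely up to translation. If two values of $s$ gave the same image, the inevitable set would be invariant under a nonzero translation. This is impossible for a finite set. $\blacksquare$

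{\bf Proof of Lemma~\ref{Lsmall}.} We prove $\ex(S)\le T(a)$, where $T(1)=0$, $T(2)=1$, $T(3)=2$, and the other values are listed below. The last three lines of the array are defined in the course of the proof.
$$
\begin{array}{c|cccccccccccccccc}
a&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19\\\hline
T(a)&3&4&6&7&8&10&12&13&15&17&18&20&22&24&26&28\\
d&2&2&3&2&2&3&3&2&3&3&2&3&3&3&3&3\\
C_0&2&2&3&3&2&3&4&4&4&5&4&5&5&6&6&6\\
\rho&2&2&3&3&2&3&4&\frac72&3&\frac{23}5&4&\frac{21}5&4&\frac{16}3&6&6
\end{array}
$$
This suffices. Indeed, the convexity of $\ell$ gives $\beta(\delta)\le2\cdot3^{\delta-1}$ on $[1,2]$ and $\beta(\delta)\le6(10/3)^{\delta-2}$ on $[2,3]$. Substitution then shows that $\beta(2T(a)/a)\le a$ for $2\le a\le19$, and the case $a=1$ is trivial.

Let $S$ be a smallest set with $a\le19$ and $\ex(S)\ge T(a)+1$. Put $C(m)=T(a)+1-T(m)-T(a-m)$ for $1\le m\le a/2$. These numbers are positive, so $S$ is connected. Every inner degree is at least $d=C(1)\ge2$. If a cut has $m$ nodes on its smaller side and has $C$ crossing checks, then $C(m)\le C\le m$. For $a=2,3$, no cut is possible, which is a contradiction. For $a\ge4$, let $C_0$ and $\rho$ be the minima of $C(m)$ and of $a-m(a-m)/C(m)$, respectively, over those $m$ with $C(m)\le m$.

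Write $g=a^2\gamma$. Taking $s=1-p$ in (\ref{gam}) gives
$$
g\ge aC-m(a-m)\ge\rho C\:.
$$
Let $n_z>0$ be the number of $z$-nodes. Over the cuts of column $z$, the values $g$ add up to $n_z(a-n_z)$. The values $C$ add up to the total inner degree of the $z$-nodes, which is at least $dn_z$. Also $C\le n_z$ for each of these cuts. Hence
\begin{equation}\label{nz}
C_0\le n_z\le a-\rho d\:.
\end{equation}
By the array, this is impossible unless $a\in\{8,11,14\}$.

If $a=11$, then (\ref{nz}) says that every column met by $S$ has exactly four nodes, which is impossible.

If $a=14$, then $4\le n_z\le6$, so the column sizes are $(4,4,6)$ or $(4,5,5)$. Every cut has $g\ge16$. A column with $n_z\le5$ has $n_z(a-n_z)\le45$, and so it has at most two cuts. Its nodes therefore have inner degree two. A shared check has at most one neighbor in the largest column, so $\ex(S)$ is at most the total inner degree of the two other columns. This is at most $18$, a contradiction.

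If $a=8$, a cut with $m\ge3$ has $C\ge3$ and $g\ge8C/3$. A cut with $m=2$ has $C=2$. By (\ref{plus}), its smaller side is the upper side, which then contains no $z$-node. Such a cut has $g=2n_z$. If $n_z\ge3$, all the cuts of column $z$ thus have $g\ge8C/3$. This gives $n_z\le8-16/3<3$, a contradiction. So every column has two nodes, and every cut has $m=C=2$ and $g=4$. Each column then has exactly three cuts, and all inner degrees equal three. The two nodes on the upper side of a cut must then share two checks, contrary to (\ref{adj}). $\blacksquare$

{\bf Proof of Lemma~\ref{Lbeta}.} We have $F(r)=(r+\delta)\int_\delta^r\varphi$, where
$$
\varphi(r)=\psi(r+\delta)-\psi(r)=\int_0^\infty e^{-rt}\,\frac{1-e^{-\delta t}}{1-e^{-t}}\,dt\:.
$$
Thus $F'(\delta)=2\delta\varphi(\delta)=\delta\ell'(\delta)+1$. The function $\varphi$ is convex. Since the fraction in the integrand strictly decreases with $t$, the function $r\varphi(r)$ strictly increases. For $r>\delta$ and $v=(r+\delta)/2$, we therefore have $F(r)\ge2v\varphi(v)(r-\delta)>F'(\delta)(r-\delta)$.

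Now let $0<r<\delta$ and $y=r+\delta$. The function
$$
\chi(x)=-x^2\psi''(x)=\int_0^\infty te^{-t}\,\frac{t/x}{1-e^{-t/x}}\,dt
$$
is positive and decreasing, so $\psi'''(x)\ge2\chi(x)/x^3$. Hence
$$
F'''(r)=\int_r^y\big(3\psi''(x)+y\psi'''(x)\big)dx\ \ge\ \int_r^y\chi(x)\frac{2y-3x}{x^3}\,dx\ \ge\ \chi\Big(\frac{2y}3\Big)\frac{\delta(\delta-r)}{r^2y}\ \ge\ 0\:.
$$
Put $D(r)=F(r)-F'(\delta)(r-\delta)$. It follows that
$$
D(r)/(\delta-r)^2=\int_0^1(1-t)F''(\delta+t(r-\delta))\,dt
$$
is nondecreasing in $r$ on $(0,\delta)$. So it is enough to show that $D(r_0)>0$.

Let $r=r_0$, $w=r-\frac12$ and $\Theta=\ln(2\sqrt\pi/\Gamma(r))+w\ln\delta$. The identity $B(\delta,\delta)=2^{1-2\delta}B(\frac12,\delta)$ and the inequality $\psi(x+\frac12)\ge\ln x$ give
$$
\ln\frac{B(r,\delta)}{B(\delta,\delta)}\ \le\ \delta\ln4-\Theta-\int_0^w\ln\Big(1+\frac t\delta\Big)dt\ \le\ \delta\ln4-\Theta-\frac{w^2}{2(\delta+r)}\:.
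$$
By (\ref{slope}), $F'(\delta)\ge\delta\ln4+\frac12+0.12/\delta$. Therefore,
\begin{equation}\label{Dbound}
D(r)\ \ge\ \delta\Big(\Theta+\frac12-2r\ln4\Big)+r\Big(\Theta-\frac12\Big)+0.12\Big(1-\frac r\delta\Big)+\frac{w^2}2\:.
\end{equation}
For $r=3/4$, we have $\Theta\ge1.062+\frac14\ln\delta$, and the right side of (\ref{Dbound}) exceeds $0.02$ at $\delta=3$. For $r=7/10$, we have $\Theta\ge1.004+\frac15\ln\delta$, and it exceeds $0.12$ at $\delta=5$. For fixed $r$, its derivative with respect to $\delta$ is at least $\Theta+r-2r\ln4$. This is positive for $\delta\ge3$ in the first case and for $\delta\ge5$ in the second. Hence $D(r_0)>0$ for all $\delta\ge3$. $\blacksquare$

\end{document}
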